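# A Percolation Threshold for Fused Intensity Estimation with Natural-Neighbor Graphs on Grid Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a large road network, most segments may carry no event at all. We study how this limits the fused lasso intensity estimator of Yin and Sang (2021). That estimator penalizes differences between natural neighbors, understood here as data or dummy points joined by a point-free path. Our network is an expanding square grid of unit segments. The events form a Poisson process without covariates, whose intensity takes two values $\rho_-<\rho_+$ on a fixed arrangement of $n\times n$ districts.

With dummy intensity $\delta$, we prove that the logistic version of the estimator can be tuned to be consistent if and only if $\rho_++\delta>\log 2$. We also determine, up to a factor $\log n$, the smallest risk of any estimator that uses only the event labels and the cliques of natural neighbors. Its order is $n^{-1}$ above the threshold, the one-arm probability of critical percolation at the threshold, and a constant below it. Dividing each clique's penalty by its size attains this risk up to the logarithm. At the threshold the reweighted estimator is therefore consistent, although the original one fails for every tuning parameter. Keeping the junctions as extra vertices gives risk $O(n^{-1}\log n)$ in all three regimes.

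**Keywords:** Fused lasso, Intensity estimation, Linear network, Lower bound, Percolation.

## 1. Introduction

Traffic accidents, street crimes and pipe failures are recorded as point patterns on linear networks. Their intensity can change abruptly between districts, and an estimator should locate such changes without carrying information between places that are far apart along the network. These data sets are often large and sparse at once. The Western Australia accident data analyzed by Yin and Sang (2021) contain 14,562 events on 115,169 road segments.

Available methods include heat kernel smoothing (McSwiggan et al., 2017) and resample-smoothed Voronoi estimators (Moradi et al., 2019). Bassett and Sharpnack (2019) penalize the total variation of a log density and obtain convergence rates on a fixed network. The SVCI method of Yin and Sang (2021) adds dummy points to the data, connects natural neighbors, and applies a graph fused lasso penalty to a composite likelihood. Its authors recommend about as many dummy points as events, and they suggest that other penalties or tuning criteria could improve the method. Their error bound concerns expanding planar domains and is proportional to the penalty of the true coefficients.

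The fused lasso is well understood on deterministic grids (Hütter and Rigollet, 2016; Sadhanala et al., 2016) and on Euclidean nearest neighbor graphs (Madrid Padilla et al., 2020). On general graphs its error can be bounded in terms of the total variation of the signal (Wang et al., 2016; Madrid Padilla et al., 2018). These results do not say whether a simple intensity remains a simple signal on the random natural-neighbor graph. To our knowledge, neither a consistency criterion nor a lower bound is known for this graph when the network grows with the data.

We answer these questions for two-valued Poisson intensities on a street grid. The empty segments form a bond percolation process, and the points bordering one empty cluster form a clique. When empty segments percolate on both sides of a district boundary, one clique contains a positive fraction of the points of both districts. No choice of penalty on the graph can then separate them. Theorem 2 quantifies this loss in every regime and attains the resulting bound up to a logarithm.

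The critical case is the most delicate. There the cliques retain enough information for consistent estimation, but Theorem 1 shows that SVCI cannot use it. Chains of large cliques, with many points shared between consecutive ones, tie a positive fraction of the dense district to the sparse one. Cutting these chains costs as much as the whole likelihood. The proof rests on a strict inequality between arm probabilities, due to Beffara (Garban et al., 2010, Appendix A).

Section 2 describes the model. Section 3 defines the estimators and states the results. Section 4 relates them to the data considered by Yin and Sang, and Section 5 concludes. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Observation Domain

Fix an integer $\kappa\ge2$. The network $D_n$ is the union of the unit edges of $\mathbb Z^2$ in $[0,\kappa n]^2$. We call these edges *segments* and their endpoints *junctions*. The total length is of order $n^2$.

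The square is divided into $\kappa^2$ closed *districts* of side $n$, each declared low or high. A segment is *low* if it lies in a low district, and *high* otherwise. A point on a segment has the type of that segment.

### 2.2 Spatial Point Processes

The events form a Poisson process with intensity $\rho(u)=\rho_-$ on low segments and $\rho(u)=\rho_+$ on high segments. The dummy points form an independent Poisson process with constant intensity $\delta$. We list all points as $u_1,\dots,u_M$ in uniformly random order, with label $\Delta_i=1$ for an event and $\Delta_i=0$ for a dummy point.

The target is $\beta^0_i=\log\rho(u_i)$, and we write $\beta_\pm=\log\rho_\pm$. Segments are empty independently of one another. A high segment is empty with probability
$$p=\exp\{-(\rho_++\delta)\},$$
and a low segment is empty with strictly larger probability.

### 2.3 Composite Likelihoods

The negative logistic log-likelihood (Baddeley et al., 2014) is
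$$\ell_{\rm LRL}(\beta)=\sum_{i=1}^M\{\log(\delta+\mathrm e^{\beta_i})-\Delta_i\beta_i-(1-\Delta_i)\log\delta\}.$$
The negative Poisson log-likelihood with the quadrature of Berman and Turner (1992) is
$$\ell_{\rm PL}(\beta)=\sum_{i=1}^M(v_i\mathrm e^{\beta_i}-\Delta_i\beta_i).$$
As in Appendix A2 of Yin and Sang (2021), the quadrats are the network Voronoi cells of the dummy points. The weight $v_i$ is the length of the cell containing $u_i$ divided by the number of points in that cell.

## 3. Methodology

### 3.1 Natural Neighbors

A *gap* is a connected component of $D_n\setminus\{u_1,\dots,u_M\}$. Its *clique* $K$ is the set of points on its boundary. Every point belongs to the cliques of one or two gaps. Two points are *natural neighbors* if they share a clique, that is, if some path between them contains no other point. Let $\mathbb E$ be the resulting edge set.

When every segment is occupied, this is the graph in Section 3.1 of Yin and Sang (2021). They do not treat empty segments separately, and our definition extends their condition of a point-free path to that case.

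One could instead refuse to pass through empty segments, but that choice fails for all parameter values. An event alone on its segment would be an isolated vertex whenever the six adjacent segments are empty. Order $n^2$ such events occur in each district, and the labeled graph cannot tell them apart.

### 3.2 Estimators

We compare three penalties. The first two are
$$P_{\rm G}(\beta)=\sum_{\{i,j\}\in\mathbb E}|\beta_i-\beta_j|,\qquad P_{\rm W}(\beta)=\sum_{K}\frac1{|K|}\sum_{i\in K}\sum_{j\in K}|\beta_i-\beta_j|,$$
where the sum over $K$ has one term per gap. For the third, assign a free value to each junction, and sum the absolute differences between consecutive points or junctions along all segments. Let $P_{\rm J}(\beta)$ be the minimum of this sum over the junction values.

The weights in $P_{\rm W}$ are those of the clique expansion used in hypergraph learning; see Agarwal et al. (2006), and Hein et al. (2013) for the distortion of cuts that such expansions cause. Junction values appear in the estimator of Bassett and Sharpnack (2019).

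For $\lambda>0$, let $\hat\beta^{\rm G}_\lambda$, $\hat\beta^{\rm W}_\lambda$ and $\hat\beta^{\rm J}_\lambda$ minimize $\ell_{\rm LRL}+\lambda P$ with the corresponding penalty $P$. Let $\hat\beta^{\rm PL}_\lambda$ minimize $\ell_{\rm PL}+\lambda P_{\rm G}$. Up to a rescaling of $\lambda$, the estimators $\hat\beta^{\rm G}_\lambda$ and $\hat\beta^{\rm PL}_\lambda$ are the intercept-only SVCI-LRL and SVCI-PL. All four minimizers exist and are unique when both labels occur. Otherwise we set them to zero.

An estimator is *incidence-based* if it is computed from the labels, the unordered collection of cliques and independent randomization alone. It may depend on $n$, $\rho_\pm$, $\delta$ and the arrangement of districts. This class contains $\hat\beta^{\rm G}_\lambda$ and $\hat\beta^{\rm W}_\lambda$. It also contains the versions of SVCI-LRL with SCAD, MCP or adaptive penalties, tuned by AIC, BIC or any other rule based on the labeled graph. It does not contain $\hat\beta^{\rm PL}_\lambda$, which uses lengths, or $\hat\beta^{\rm J}_\lambda$, which uses the junctions.

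### 3.3 Theoretical Analysis

We use the following notation.

- The loss is $\mathcal L(\hat\beta)=n^{-2}\sum_{i=1}^M\min\{(\hat\beta_i-\beta^0_i)^2,1\}$. Lower bounds for it also hold for squared error. Upper bounds for it hold for squared error after clipping to a fixed interval containing $\beta_\pm$. *Consistency* means that $\mathcal L\to0$ in probability.
- The one-arm probability $\pi_p(r)$ is the probability that the origin is connected to the boundary of $[-r,r]^2$ in bond percolation on $\mathbb Z^2$ with parameter $p$. We write $\pi=\pi_{1/2}$.
- We put $\Phi_n(p)=n^{-1}\sum_{r=1}^n\pi_p(r)$.
- The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

By the facts recalled in Appendix A1, $\Phi_n(p)$ is of order $n^{-1}$ for $p<1/2$, of order $\pi(n)$ for $p=1/2$, and of order one for $p>1/2$. Moreover, $cn^{-1/2}\le\pi(n)\le Cn^{-c}$. On the triangular lattice the analogous exponent is $5/48$ (Lawler et al., 2002), but we do not use its value.

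**Assumption 1.** The model is that of Section 2. The numbers $\kappa$, $\delta>0$ and $0<\rho_-<\rho_+$ and the arrangement of districts are fixed as $n\to\infty$. Both kinds of district occur.

Throughout, $\lambda_n=\lambda_*\log n$, where $\lambda_*$ is any sufficiently large constant. All bounds hold for sufficiently large $n$.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(i) If $\rho_++\delta>\log2$, then $E\mathcal L(\hat\beta^{\rm G}_{\lambda_n})\le Cn^{-1}\log n$.*

*(ii) If $\rho_++\delta\le\log2$, then*
$$\Pr\Big\{\inf_{\lambda>0}\mathcal L(\hat\beta^{\rm G}_\lambda)\ge c\Big\}\ge c .$$
*The same lower bound holds for $\hat\beta^{\rm PL}_\lambda$.*

The infimum is inside the probability, so part (ii) covers tuning rules that see both the data and the truth. The next theorem shows how much can be gained by changing the procedure while keeping the neighbor structure.

**Theorem 2.** *Under Assumption 1, every incidence-based estimator satisfies*
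$$E\mathcal L(\hat\beta)\ge c\,\Phi_n(p).$$
*The reweighted estimator satisfies $E\mathcal L(\hat\beta^{\rm W}_{\lambda_n})\le C\,\Phi_n(p)\log n$.*

The slow rates are caused by the graph and can be avoided with the same data.

**Theorem 3.** *Under Assumption 1, $E\mathcal L(\hat\beta^{\rm J}_{\lambda_n})\le Cn^{-1}\log n$, whatever the value of $\rho_++\delta$.*

Theorem 3 adapts the grid bound of Hütter and Rigollet (2016) and serves as a benchmark. Table 1 collects the three results.

*Table 1. Order of the risk under Assumption 1, up to a factor $\log n$.*

| Estimator | $\rho_++\delta>\log 2$ | $\rho_++\delta=\log 2$ | $\rho_++\delta<\log 2$ |
|---|---|---|---|
| SVCI-LRL, best deterministic $\lambda$ | $n^{-1}$ | $1$ | $1$ |
| Best incidence-based estimator | $n^{-1}$ | $\pi(n)$ | $1$ |
| Junction penalty (upper bound) | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |

Theorem 1 immediately gives the number of dummy points that SVCI-LRL needs.

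**Corollary 1.** *Fix $\delta>0$. SVCI-LRL can be tuned to be consistent for every intensity allowed by Assumption 1 if and only if $\delta\ge\log2$. If $\delta$ is instead set to the average $\bar\rho$ of the district intensities, so that dummy points and events are about equally numerous, it can be tuned to be consistent if and only if $\rho_++\bar\rho>\log2$.*

## 4. Implications for Real Data

The network simulations of Yin and Sang (2021) place about 800 or more events on the 503 segments of the `chicago` network, so there are more events than segments. Their Western Australia analysis has about 29,000 data and dummy points on 115,169 segments. At least about three quarters of those segments are empty.

That network is not a grid, so the constant $\log 2$ does not apply to it, and our theorems do not show that the published fit is inaccurate. They suggest choosing the number of dummy points from the number of segments as well as the number of events. They also suggest inspecting the largest cliques before fitting. On any network, two events that belong to the same clique and to no other receive the same SVCI-LRL estimate, however far apart they are.

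## 5. Conclusion

For two-valued Poisson intensities on a street grid, the consistency of SVCI-LRL on the natural-neighbor graph is decided by percolation of the empty segments. Above the threshold, no incidence-based method improves on it by more than a logarithm. At the threshold, reweighting restores consistency at the one-arm rate. Below it, information beyond the cliques is necessary, and the junctions supply enough.

Several questions remain. Our upper and lower bounds differ by $\log n$, and we prove upper bounds only for the logistic likelihood. We have not treated covariates, irregular networks, or graphs built from shortest-path distances. We also leave open the width of the transition when $\rho_++\delta$ tends to $\log2$ with $n$.

# Appendix

## A1. Percolation Estimates

Call a segment *open* if it is empty and *closed* otherwise. Gaps that contain junctions correspond to open clusters. We write $K(\mathcal C)$ for the clique of a cluster $\mathcal C$. Each closed segment with an endpoint in $\mathcal C$ contributes a point to $K(\mathcal C)$.

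Distances are in the sup norm, and $\Lambda(x,r)=x+[-r,r]^2$. The position of a segment is its left or lower endpoint. Non-integer radii are rounded down.

For $1\le a<b$, let $A(a,b)$ be the graph formed by the edges whose midpoints have norm strictly between $a$ and $b$. A *crossing cluster* is an open cluster of this graph that contains vertices of norm $a$ and of norm $b$. Let $\alpha(a,b)$ be the probability, at parameter $1/2$, of two or more crossing clusters. This is the alternating four-arm probability. Put $\alpha(a,b)=1$ for $b\le a$, and set $\alpha(b)=\alpha(1,b)$ and $w(b)=b^2\alpha(b)$.

We use the FKG inequality and the following published facts about bond percolation on $\mathbb Z^2$.

**(P1)** For $p<1/2$, $\pi_p(r)\le C\mathrm e^{-cr}$, and for $p>1/2$, $\pi_p(r)\ge c$. A rectangle with both sides in $[r/8,r]$ is crossed in a given direction with probability in $[c,1-c]$ if $p=1/2$, and with probability at least $1-C\mathrm e^{-cr}$ if $p>1/2$ (Grimmett, 1999, Chapters 5 and 11).

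**(P2)** For $a\le b$, $\pi(b)\ge c(a/b)^{1/2}\pi(a)$ and $\pi(b)\le Cb^{-c}$. At parameter $1/2$, the number of vertices of $\Lambda(0,b)$ connected to the boundary of $\Lambda(0,2b)$ has second moment at most $C\{b^2\pi(b)\}^2$ (Kesten, 1986, 1987).

**(P3)** There is $\eta\in(0,1]$ such that, for $1\le a\le a'\le b$,
$$\alpha(a,b)\asymp\alpha(a,a')\alpha(a',b),\qquad \alpha(a,b)\ge c(a/b)^{2-\eta},\qquad \pi(b)\,w(b)\ge cb^{\eta}.$$
See Garban et al. (2010, Section 2.2). The last inequality is Beffara's Proposition A.1 in that paper, combined with the fact that the five-arm probability is of order $b^{-2}$. The first two relations give
$$c(b/a)^\eta\le w(b)/w(a)\le C(b/a)^2.\tag{A1}$$

**(P4)** For $0<t\le1/4$, the correlation length $L$ at parameter $1/2+t$ satisfies $t\,w(L)\le C$. At this parameter, the crossing in (P1) fails with probability at most $C\mathrm e^{-cr/L}$. The constants do not depend on $t$ (Kesten, 1987; Nolin, 2008, Proposition 34 and Lemma 39; see Damron et al., 2009, Section 2, for the square lattice).

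Two elementary constructions will be used repeatedly.

*Nested rectangles.* Let $\mathcal R$ be a rectangle with sides between $n/5$ and $n$, and let $x\in\mathcal R$ be a junction. Start from a unit square of $\mathcal R$ containing $x$. Double its width and height alternately inside $\mathcal R$, capping each at the corresponding side of $\mathcal R$, until $\mathcal R$ has appeared twice.

Require the unit square to be open and each later rectangle to be crossed in the direction of its step. Consecutive crossings meet, so $x$ is then connected within $\mathcal R$ to a horizontal and a vertical crossing of $\mathcal R$. By FKG, this has probability at least the product of the individual probabilities.

*Marking.* A horizontal segment is *marked* if it carries exactly one point, that point is an event, and the other three sides of the unit square above it are open. We also call its point marked. A marked point belongs to only one clique.

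Marking has probability at least $c$ and connects all four corners of the square. Conditioning on it therefore cannot decrease the probability of a connection between junctions within a region containing that square.

Some low district and some high district share a side. Choose coordinates in which they are $D^-=[-n,0]\times[0,n]$ and $D^+=[0,n]^2$, with common side $I$. Let $T_-(K)$ and $T_+(K)$ count the low and the high marked points of a clique $K$.

**Lemma 1.** *Let $p\ge1/2$. There is $c_0\in(0,1)$ with the following property. For each junction $y\in I$, there is an event of probability at least $c_0$, depending only on the segments of $D^-$, on which the cluster $\mathcal C$ of $y$ has $T_-(K(\mathcal C))\ge c_0n^2$.*

*Proof.* Percolation in $D^-$ is strictly supercritical. By nested rectangles, (P1) and FKG, any two junctions of $D^-$ are connected within $D^-$ with probability at least $c$. Count the unit squares of $D^-$ whose bottom side is marked and whose corners are connected to $y$ within $D^-$. This count has mean at least $cn^2$ and never exceeds $n^2$. It is therefore at least $cn^2/2$ with probability at least $c/2$. ∎

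We call a cluster $\mathcal C$ with $T_-(K(\mathcal C))\ge c_0n^2$ an *anchor*.

## A2. Proof of the Lower Bound in Theorem 2

Exchanging two marked points of the same clique preserves the labels and the collection of cliques. The points are numbered at random. Given the point pattern, the values of an incidence-based estimator at these two points therefore have the same law.

If one point is low and the other is high, their expected truncated squared errors sum to at least $\min\{(\beta_+-\beta_-)^2/4,1\}$. Pairing points within each clique gives
$$n^2E\mathcal L(\hat\beta)\ge c\,E\sum_K\min\{T_-(K),T_+(K)\}.\tag{A2}$$

Suppose first that $p<1/2$. For each $1\le j\le n-2$, the two horizontal segments at $(0,j)$ are both marked with probability at least $c$. They then supply a low and a high marked point in one clique. These pairs are disjoint, so (A2) is at least $cn$. This is the required bound because $\Phi_n(p)\le C/n$.

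Now let $p\ge1/2$. Take $x=(r,j)$ with $1\le r\le n/4$ and $n/3\le j\le2n/3$. By the symmetry of $\Lambda(x,r)$, the junction $x$ is connected to $I$ through segments of $D^+$ not in $I$ with probability at least $\pi_p(r)/4$. With probability at least $c\pi_p(r)$, this happens and the segment to the right of $x$ is marked.

The segments involved are independent of $D^-$. Conditionally on them, apply Lemma 1 to a junction of $I$ reached from $x$. With probability at least $c\pi_p(r)$, the segment to the right of $x$ thus supplies a high marked point to an anchor.

Every clique has $T_+\le Cn^2$, so an anchor has $\min(T_-,T_+)\ge cT_+$. Summing over $x$ and using the monotonicity of $\pi_p$, we find that (A2) is at least
$$cn\sum_{r\le n/4}\pi_p(r)\ge cn^2\Phi_n(p).\qquad∎$$

## A3. Proof of Theorem 1(ii)

We first prove two lemmas on critical percolation. Lemma 4 uses them to construct chains of cliques, and Lemma 5 shows that every nearly correct partition has a large cut.

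In the first lemma each edge is independently open with probability $1/2$, closed and *selected* with probability at most $t\le1/4$, and otherwise closed and unselected. An annulus is *split* if opening some subset of its selected edges produces two or more crossing clusters. An annulus with $b\le a$ counts as split. The lemma is a weak form of the stability estimate of Garban et al. (2018), and we include a proof that follows their pivotal argument.

**Lemma 2.** *For each $\epsilon>0$ there are $c_\epsilon,C_\epsilon>0$ such that, if $tR^\epsilon w(R)\le c_\epsilon$, then*
$$\Pr\{A(a,b)\text{ is split}\}\le C_\epsilon(b/a)^\epsilon\alpha(a,b)\qquad(1\le a\le b\le R).$$

*Proof.* Selecting more edges can only help, so let every selection probability equal $t$. Write $q(a,b)$ for the probability to be bounded. For an even integer $k\ge8$, we claim that
$$q(a,ka)\le C_0\,\alpha(a,ka)\quad\text{whenever }a=k^j,\ j\ge1,\ ka\le R,\tag{A3}$$
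where $C_0$ does not depend on $k$.

Sub-annuli of a split annulus are split, and consecutive annuli have disjoint edge sets. If (A3) holds for the annuli contained in $A(a,b)$, then independence and (P3) give
$$q(a,b)\le C_k\,(CC_0)^{\log_k(b/a)}\alpha(a,b)\le C_k(b/a)^\epsilon\alpha(a,b),\tag{A4}$$
once $k$ is fixed so large that $CC_0\le k^\epsilon$. It remains to prove (A3), which we do by induction on $j$.

Suppose that $A(a,ka)$ is split, but the open edges alone do not give two crossing clusters of $A(2a,ka/2)$. Start from a configuration that witnesses the split. Close the added edges of $A(2a,ka/2)$ one at a time. At the end, $A(a,ka)$ has at most one crossing cluster.

Closing some selected edge $f$ therefore breaks a crossing cluster into two pieces, one reaching the inner boundary and one reaching the outer boundary. These pieces show that $f+A(1,a/2)$ is split. That annulus does not contain $f$, so
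$$q(a,ka)\le\alpha(2a,ka/2)+Ck^2a^2\,t\,q(1,a/2).$$

By (P3), the first term is at most $C_1\alpha(a,ka)$, with $C_1$ independent of $k$. The bound (A4) for $q(1,a/2)$ uses only earlier cases of (A3). With (A1), it bounds the second term by $C_k'tR^\epsilon w(R)$. Since $\alpha(a,ka)\ge ck^{-2}$, this is at most $\alpha(a,ka)$ when $c_\epsilon$ is small. Thus (A3) holds with $C_0=C_1+1$. ∎

**Lemma 3.** *Let $8\le s\le r$ and $1\le b\le s$, and suppose that percolation is critical in $\Lambda(x,4r)$. Let $Z$ be the number of clusters of diameter at least $s$ that meet $\Lambda(x,2r)$. Then $EZ^2\le C(r/s)^4$. Outside an event of probability at most $C(r/s)^2\mathrm e^{-cs/b}$, each of these clusters satisfies $|K(\mathcal C)|\ge cb^2\pi(b)$.*

*Proof.* Put $a=\lfloor s/8\rfloor$. Each such cluster joins $\Lambda(z,a)$ to the boundary of $\Lambda(z,2a)$ for some $z\in a\mathbb Z^2\cap\Lambda(x,2r+a)$. It therefore crosses, in the short direction, one of $C(r/s)^2$ fixed rectangles of size $a\times4a$. Consider one of them, written as $[0,a]\times[0,4a]$.

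Let $\Gamma_1$ be its lowest open left-right crossing, and let $\Gamma_{j+1}$ be the lowest crossing strictly above $\Gamma_j$. Every crossing meets some $\Gamma_j$. Given $\Gamma_1,\dots,\Gamma_j$, the edges above $\Gamma_j$ in $[0,a]\times\mathbb R$ retain their product law. By (P1), $\Gamma_{j+1}$ exists with conditional probability at most $1-c$. The number of these crossings thus has a geometric tail, and Minkowski's inequality gives the bound on $EZ^2$.

Condition on $\Gamma_1,\dots,\Gamma_j$. Take $\lfloor a/(10b)\rfloor$ vertical strips of width $2b$, centered at abscissae $5b,15b,\dots$. In each strip let $y$ be a highest vertex of $\Gamma_j$. Let $Q=\Lambda(z,b)$ be the box in that strip whose bottom side is one unit above $y$. Then $Q$ lies above $\Gamma_j$, and $y\in\Lambda(z,2b)$. The boxes $\Lambda(z,4b)$ are disjoint and lie in $(0,a)\times\mathbb R$.

Replace the edges on or below $\Gamma_j$ by independent copies, which gives a fresh critical configuration. In it, let $Y$ count the closed horizontal edges of $Q$ whose left endpoint is connected within $\Lambda(z,4b)$ to an open circuit of that box surrounding $\Lambda(z,2b)$.

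By (P1), (P2) and FKG, a given vertex of $Q$ has such a connection with probability at least $c\pi(b)$. Closing the edge to its right and opening the other three sides of the square above that edge preserves the connection. Hence $EY\ge cb^2\pi(b)$. By (P2), $EY^2\le C\{b^2\pi(b)\}^2$. The Paley–Zygmund inequality gives $Y\ge cb^2\pi(b)$ with probability at least $c$, independently over the strips.

The circuit surrounds $y$, so it meets $\Gamma_j$. Each counted edge is therefore joined to $\Gamma_j$ by a path that is open in the fresh configuration. Until its first visit to $\Gamma_j$, this path lies above $\Gamma_j$ and is open in the original configuration. The counted edges lie above $\Gamma_j$, so they are closed in the original configuration too.

One successful strip thus gives the required clique size for the cluster of $\Gamma_j$. All strips fail with conditional probability at most $C\mathrm e^{-cs/b}$. Sum over $j$, using the geometric tail, and then over the rectangles. ∎

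A *link* is a segment that carries exactly one point and has its endpoints in different clusters. Its point belongs to both of their cliques.

Given $r_0\ge1$, call a junction $x\in[n/3,2n/3]^2$ *good* if two conditions hold. First, the segment to its right is occupied. Second, there are clusters $\mathcal C_0,\dots,\mathcal C_l$, with $l\ge0$, $x\in\mathcal C_0$ and $\mathcal C_l$ an anchor, such that for each $1\le j\le l$ some $r\ge1$ satisfies
$$\#\{\text{links between }\mathcal C_{j-1}\text{ and }\mathcal C_j\text{ positioned in }\Lambda(x,2r)\}\cdot\min\{|K(\mathcal C_{j-1})|,|K(\mathcal C_j)|\}\ge(r/r_0)^2.\tag{A5}$$

**Lemma 4.** *Let $p\ge1/2$. There are $r_0$ and $c>0$ such that, for large $n$, every junction in $[n/3,2n/3]^2$ is good with probability at least $c$.*

*Proof.* Write $x=(x_1,x_2)$ and $\mathcal R=[0,x_1]\times[x_2,x_2+\lfloor n/4\rfloor]$. The event that $x$ is connected to $I$ within $\mathcal R$ is independent of $D^-$ and of the segment to the right of $x$. For $p>1/2$ it has probability at least $c$ by nested rectangles. Lemma 1 then gives the claim with $l=0$.

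Now let $p=1/2$. We find the chain by opening extra edges with a probability that decreases away from $x$, as in the inhomogeneous percolation of Chayes et al. (1987). Set
$$\gamma=\eta/11,\qquad \epsilon=\gamma\eta^2/20,\qquad t(r)=\min\{1/4,\ r^\epsilon/w(r)\}.$$
A segment $e$ has *scale* $r\in\{1,2,4,\dots\}$ if $r\le\max(|e-x|,1)<2r$.

A high segment carries exactly one point with probability $(\log2)/2>1/3$. At each scale $r\le n/100$, select such segments independently, so that the unconditional selection probability is $t(r)$. Given the point pattern, the selection probability is at most $3t(r)$.

*Step 1: a chain exists.* By (A1), $t(r')\ge ct(r)$ for $r'\le r$. For $r\le n/100$, every segment of scale at most $r$ is thus open or selected with probability at least $1/2+ct(r)$. For large $r$, (P4) shows that the correlation length at this parameter has $w(L)\le Cr^{-\epsilon}w(r)$. By (A1), $r/L\ge cr^{\epsilon/2}$.

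Apply nested rectangles in $\mathcal R$ to the open or selected segments. Apart from a bounded number of the largest rectangles, a rectangle of size about $r$ fails with probability at most $C\exp(-cr^{\epsilon/2})$. Every rectangle is crossed with probability at least $c$, by (P1). The product of the crossing probabilities is therefore bounded below.

By Lemma 1, with probability at least some $c_1>0$, the segment to the right of $x$ is occupied and $x$ is joined to an anchor by open or selected segments. The constant $c_1$ does not depend on $n$ or $x$.

On this event, take a shortest sequence of clusters $\mathcal C_0,\dots,\mathcal C_l$ from $x$ to an anchor, with consecutive clusters joined by selected links $e_1,\dots,e_l$. The clusters are distinct. If all these links except $e_j$ are opened, the endpoints of $e_j$ remain in different clusters. One contains $x$, and the other reaches a low district. Consequently,
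$$e_j+A(a,b)\text{ is split whenever }a\ge1\text{ and }b\le|e_j-x|.\tag{A6}$$

*Step 2: its clusters have large diameter.* For a large scale $r\le n/100$, put $s=r^{1-\gamma}$ and $R=r^{1-3\epsilon/\eta}$. Then $s/R\to0$ and $R/r\to0$ as $r\to\infty$.

Suppose that $e_j$ has scale $r$ and that $\mathcal C_{j-1}$ or $\mathcal C_j$ has diameter less than $s$. This cluster neither contains $x$ nor is an anchor, so it is incident to a second link of the chain. By (A6), there are distinct selected segments $e,f$, with $e$ of scale $r$ and $d=|e-f|\le s+2$, for which
$$e+A(1,d/2),\qquad f+A(1,d/2),\qquad e+A(2d+2,R)$$
are all split. These three annuli and the two segments have pairwise disjoint edge sets.

Selection probabilities within distance $R+1$ of $e$ are at most $t^*=Cr^\epsilon/w(r)$. By (A1), $t^*R^\epsilon w(R)\le Cr^{-\epsilon}$, so Lemma 2 applies for large $r$. The probability that such a pair $e,f$ exists is at most
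$$
\begin{aligned}
Cr^{2+3\epsilon}(t^*)^2\sum_{d=1}^{s+3}d\,\alpha(d)^2\alpha(d,R)
&\le Cr^{2+3\epsilon}(t^*)^2\alpha(R)\,w(s)\\
&\le Cr^{5\epsilon}(r/R)^2\,\frac{w(s)}{w(r)}\\
&\le Cr^{5\epsilon+6\epsilon/\eta-\gamma\eta}\le Cr^{-\gamma\eta/3}.
\end{aligned}
$$
Here we used (P3), the bound (A1), and its consequence $\sum_{d\le s}w(d)/d\le Cw(s)$.

*Step 3: their cliques are large.* Apply Lemma 3 with $b=r^{1-2\gamma}$. Except with probability $Cr^{2\gamma}\exp(-cr^\gamma)$, every cluster of diameter at least $s$ that meets $\Lambda(x,2r)$ has a clique of size at least $cr^{2-4\gamma}\pi(r)$.

*Step 4: consecutive clusters have many links.* Put $h=r^{-6\gamma}w(r)$. Among the $Z$ clusters of Step 3, consider the pairs joined by fewer than $h$ links of scale $r$. These pairs have at most $Z^2h$ such links altogether, and this set of links is determined by the point pattern. The probability that one of them is selected is at most
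$$3t(r)\,h\,EZ^2\le Cr^{\epsilon-2\gamma}\le Cr^{-\gamma}.$$

*Step 5: conclusion.* The three exceptional probabilities are summable over dyadic $r$. Choose $r_0$ so large that their sum over $r\ge r_0$ is at most $c_1/2$. With probability at least $c_1/2$, the chain exists and none of these exceptions occurs.

If $e_j$ has scale $r\ge r_0$, the left side of (A5) is then at least
$$c\,r^{2-10\gamma}w(r)\pi(r)\ge c\,r^{2+\eta/11},$$
by the last inequality in (P3). This exceeds $r^2$ if $r_0$ is large enough. If $e_j$ has scale $r<r_0$, the link $e_j$ alone makes the left side at least one. In both cases (A5) holds. ∎

Let $S^0$ be the set of high points. For a set $S$ of points, let $\operatorname{cut}(S)$ be the number of edges of $\mathbb E$ with exactly one end in $S$.

**Lemma 5.** *Let $p\ge1/2$. There is $c_2>0$ such that, for large $n$ and with probability at least $c_2$, every set $S$ of points satisfies*
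$$|S\triangle S^0|+\operatorname{cut}(S)\ge c_2n^2.$$

*Proof.* The number $G$ of good junctions is at most $n^2$, and $EG\ge cn^2$ by Lemma 4. So $G\ge cn^2$ with probability at least $c$. Work on this event and fix any $S$.

Color a clique red if more than half of its points are in $S$, and blue otherwise. Give each cluster the color of its clique. Let $m_K$ count the points of $K$ that disagree with its color: those outside $S$ if $K$ is red, and those in $S$ if $K$ is blue. We have $m_K\le|K|/2$, and an edge lies in at most two cliques. Therefore
$$\sum_Km_K|K|\le2\sum_Km_K(|K|-m_K)\le4\operatorname{cut}(S).\tag{A7}$$

Suppose that some anchor is red. Each of its at least $c_0n^2$ low points either lies in $S\triangle S^0$ or disagrees with its color. The claim then follows from (A7). We may thus assume that all anchors are blue.

For a good junction $x$ in a blue cluster, consider the first point to the right of $x$. It is high, so it either lies in $S\triangle S^0$ or disagrees with that cluster's color. Distinct junctions give distinct points. There are at most $|S\triangle S^0|+4\operatorname{cut}(S)$ such junctions.

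It remains to count good junctions in red clusters. Give each link between oppositely colored cliques $K,K'$ the mass $\min(|K|,|K'|)$, placed at its position. Its point disagrees with one of the two colors. By (A7), the total mass is at most $4\operatorname{cut}(S)$.

The chain of a good junction $x$ in a red cluster changes color somewhere. By (A5), some box $\Lambda(x,2r_x)$ has mass at least $(r_x/r_0)^2$. The Vitali covering lemma gives disjoint boxes from this family whose threefold enlargements cover all such $x$. The number of these junctions is therefore at most $Cr_0^2\operatorname{cut}(S)$.

Altogether $G\le|S\triangle S^0|+C\operatorname{cut}(S)$, which proves the lemma. ∎

**Proof of Theorem 1(ii).** The hypothesis says that $p\ge1/2$. Let $\ell$ be either likelihood, let $\hat\beta_\lambda$ minimize $\ell+\lambda P_{\rm G}$, and put $\Xi=\ell(0)-\inf\ell$. Comparison with the zero vector gives $\lambda P_{\rm G}(\hat\beta_\lambda)\le\Xi$ for every $\lambda$. We discard the exponentially unlikely event that one label is absent.

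We first check that $E\Xi\le Cn^2$. For the logistic likelihood, $\Xi\le CM$. For the Poisson likelihood,
$$\Xi=|D_n|-\sum_{\Delta_i=1}(1+\log v_i)\le|D_n|+\sum_{\Delta_i=1}v_i^{-1}.$$
A cell of length $a$ with $k$ events contributes $k(k+1)/a$ to the last sum. Given the dummy points, this has mean at most $\rho_+^2a+2\rho_+$. Summing over cells gives the bound.

By Markov's inequality, with probability at least $c_2/2$ the conclusion of Lemma 5 holds and $\Xi\le C_2n^2$, for a constant $C_2$. We work on this event.

*Large tuning parameters.* Put $S_\tau=\{i:\hat\beta_{\lambda,i}>\tau\}$, so that $P_{\rm G}(\hat\beta_\lambda)=\int\operatorname{cut}(S_\tau)\,d\tau$. Some $\tau$ in the middle third of $[\beta_-,\beta_+]$ has
$$\operatorname{cut}(S_\tau)\le\frac{3C_2n^2}{\lambda(\beta_+-\beta_-)}.$$
For all $\lambda$ above a constant $\lambda_0$, this is at most $c_2n^2/2$. Lemma 5 then gives $|S_\tau\triangle S^0|\ge c_2n^2/2$. At each of these points the error is at least $(\beta_+-\beta_-)/3$, so $\mathcal L(\hat\beta_\lambda)\ge c$.

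*Small tuning parameters.* Let $\lambda\le\lambda_0$. Consider a segment whose points are, in order, two dummy points, $k$ events and two dummy points. Exactly two edges of $\mathbb E$ leave the set $B$ of these events. Raising all values on $B$ by the same amount cannot decrease the objective, so
$$-\sum_{i\in B}\partial_i\ell(\hat\beta_\lambda)\le2\lambda_0.$$

Suppose that $\hat\beta_{\lambda,i}\le\beta_++1$ throughout $B$. For the logistic likelihood the left side is at least $k\delta/(\delta+\mathrm e\rho_+)$. For the Poisson likelihood it is at least $k-\mathrm e\rho_+$, because the cells containing $B$ lie within the segment and so $\sum_{i\in B}v_i\le1$. A sufficiently large constant $k$ gives a contradiction in both cases.

For every $\lambda\le\lambda_0$, each such segment thus contains a point with error greater than one. Segments have this form independently, each with probability at least $c$. With probability tending to one there are at least $cn^2$ of them. Combining the two ranges of $\lambda$ completes the proof. ∎

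## A4. Proofs of the Upper Bounds

All three upper bounds follow from one oracle inequality. Its proof uses the projection argument of Wang et al. (2016) and Hütter and Rigollet (2016).

**Lemma 6.** *There is an event $\Omega_n$ of probability $1-O(n^{-2})$ on which the following holds. For $P\in\{P_{\rm G},P_{\rm W},P_{\rm J}\}$, the minimizer $\hat\beta$ of $\ell_{\rm LRL}+\lambda_nP$ satisfies*
$$n^2\mathcal L(\hat\beta)\le C\{\|\tilde\beta-\beta^0\|_1+\lambda_nP(\tilde\beta)+\log n\}\qquad\text{for all }\tilde\beta\in[\beta_-,\beta_+]^M.$$

*Proof.* We first compare the penalties. Give every junction of a gap the average value over its clique. A point borders a gap on at most two sides, so this extension shows that $P_{\rm J}\le2P_{\rm W}$. An edge lies in at most two cliques, so $P_{\rm W}\le2P_{\rm G}$. Hence $P_{\rm J}\le4P$ in all three cases.

Assign each segment to one of its endpoints, and let $x(i)$ be the junction assigned to the segment of $u_i$. Put
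$$\zeta_i=\Delta_i-\frac{\rho(u_i)}{\rho(u_i)+\delta},\qquad \xi_x=\sum_{i:\,x(i)=x}\zeta_i.$$
The $\xi_x$ are independent and centered. They are uniformly subexponential, being bounded in absolute value by Poisson counts with bounded means.

Let $H_0$ be the incidence matrix of the junction grid. The columns of $H_0^\dagger$ have Euclidean norm at most $C\sqrt{\log n}$ (Hütter and Rigollet, 2016, Proposition 4). Each column is the mean-zero potential of a unit current between adjacent junctions. By the maximum principle its range is their effective resistance, so its entries are at most one in absolute value.

By Bernstein's inequality and union bounds, the following hold together with probability $1-O(n^{-2})$, and they define $\Omega_n$:

- $\|(H_0^\dagger)^{T}\xi\|_\infty\le C\log n$ and $|\sum_x\xi_x|\le Cn\sqrt{\log n}$;
- every segment carries at most $\log n$ points, and $M\le Cn^2$;
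- at least $cn^2$ junctions are of the form $x(i)$, and both labels occur.

Take $f\in\mathbb R^M$. Let $g$ be junction values attaining $T=P_{\rm J}(f)$, and let $\bar g$ be their mean. Then $\|H_0g\|_1\le T$ and $\sum_i|f_i-g_{x(i)}|\le T\log n$. Since $g-\bar g=H_0^\dagger H_0g$,
$$\Big|\sum_i\zeta_if_i\Big|\le CT\log n+C|\bar g|\,n\sqrt{\log n}.$$

Joining each pair of junctions by a row and a column gives $\sum_x|g_x-\bar g|\le CnT$. Choose one point for each junction of the form $x(i)$, and sum the inequality $|\bar g|\le|f_i|+|f_i-g_{x(i)}|+|g_{x(i)}-\bar g|$ over the chosen points. This gives $cn^2|\bar g|\le\|f\|_1+CnT$. With $\tau_n=Cn^{-1}\sqrt{\log n}$, we obtain
$$\Big|\sum_i\zeta_if_i\Big|\le C_3P(f)\log n+\tau_n\|f\|_1.\tag{A8}$$

Write
$$\ell_{\rm LRL}(\beta)-\ell_{\rm LRL}(\beta^0)=\sum_iB_i(\beta_i-\beta^0_i)-\sum_i\zeta_i(\beta_i-\beta^0_i),$$
where $B_i$ is the remainder in the first-order expansion of $\log(\delta+\mathrm e^{\beta})$ at $\beta_i^0$. The second derivative is at most $1/4$ and is bounded below within distance one of $\beta_\pm$. By convexity, $c\min(z^2,|z|)\le B_i(z)\le z^2/8$.

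Let $\lambda_*\ge C_3$. Compare the objective at $\hat\beta$ and at $\tilde\beta$, apply (A8) to their difference, and use the triangle inequality for the seminorm $P$. This yields
$$\sum_iB_i(\hat\beta_i-\beta_i^0)\le C\|\tilde\beta-\beta^0\|_1+2\lambda_nP(\tilde\beta)+\tau_n\|\hat\beta-\beta^0\|_1.$$
For large $n$, $\tau_n|z|\le B_i(z)/2+C\tau_n^2$ for all $z$. Since $M\tau_n^2\le C\log n$, the lemma follows. ∎

The complement of $\Omega_n$ contributes at most $n^{-2}\{EM^2\Pr(\Omega_n^c)\}^{1/2}\le C/n$ to each risk. Since $\Phi_n(p)\ge c/n$, it remains only to choose $\tilde\beta$. Let $V_-$ be the set of junctions in low districts.

**Proof of Theorem 3.** Take $\tilde\beta=\beta^0$. Assign $\beta_-$ to $V_-$ and $\beta_+$ to all other junctions. Differences occur only on high segments with an endpoint in $V_-$. Thus $P_{\rm J}(\beta^0)\le Cn$, and Lemma 6 gives the result. ∎

**Proof of the upper bound in Theorem 2.** Let $U$ be the set of high points that border a gap meeting $V_-$. Each point of $U$ is the first point on a high segment, seen from an endpoint $x$ that is connected to $V_-$.

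If $x$ is at distance $r$ from $V_-$, this connection has probability at most $\pi_p(r)$, where $\pi_p(0)=1$. For each $0\le r\le\kappa n$, at most $Cn$ endpoints of high segments are at distance $r$ from $V_-$. Hence
$$E|U|\le Cn\sum_{r=0}^{\kappa n}\pi_p(r)\le Cn^2\Phi_n(p).\tag{A9}$$

If a clique contains points of both types, its gap contains an endpoint of a low segment and so meets $V_-$. If it has $k_-$ low and $k_+$ high points, its contribution to $P_{\rm W}(\beta^0)$ is
$$2(\beta_+-\beta_-)\frac{k_-k_+}{k_-+k_+}\le Ck_+.$$
Thus $P_{\rm W}(\beta^0)\le C|U|$. Lemma 6 with $\tilde\beta=\beta^0$, together with (A9), finishes the proof. ∎

**Proof of Theorem 1(i).** Here $p<1/2$. The low districts may still be supercritical, so $P_{\rm G}(\beta^0)$ need not be small. Let $\tilde\beta$ equal $\beta_-$ on $U$ and $\beta^0$ elsewhere. By (A9) and (P1), $E\|\tilde\beta-\beta^0\|_1\le Cn$.

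The vector $\tilde\beta$ is constant on the clique of every gap that meets $V_-$. An edge with unequal values therefore comes from a gap that avoids $V_-$. Both of its points are high, and one of them lies in $U$.

Consider a point of $U$ that is first, seen from $x$, on a high segment $xy$ with $x$ connected to $V_-$. If the gap on its other side avoids $V_-$, that gap borders at most $4|\mathcal C^+(y)|$ points. Here $\mathcal C^+(y)$ is the set of junctions connected to $y$ by open high segments. By (P1), $E|\mathcal C^+(y)|^2\le C$. The Cauchy–Schwarz inequality gives
$$EP_{\rm G}(\tilde\beta)\le Cn\sum_{r\ge0}\pi_p(r)^{1/2}\le Cn.$$
Lemma 6 now gives the result. ∎
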